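# Convergence analysis of the modified Newton-HSS method at singular solutions of monotone systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The known local convergence theorems for the modified Newton-HSS method need an invertible Jacobian matrix at the solution, and their convergence balls shrink to a point as this matrix becomes singular. In this paper the invertibility assumption is removed. We assume that the Jacobian matrix is Lipschitz continuous and positive semidefinite near a solution, that it has no nonzero purely imaginary eigenvalue at this solution, and that the numbers of inner steps are bounded. For every positive HSS parameter, the iterates then converge locally to a solution and the residuals are square summable. No error bound or rank condition is needed, and the solutions need not be isolated. The convergence radius does not depend on the dimension or on the norm of the inverse Jacobian matrix. Under global versions of the assumptions, a sufficiently large parameter gives convergence from any prescribed starting point without damping. Examples show that none of the four assumptions can be omitted and that the resulting rate $o(k^{-1/2})$ for the smallest residual cannot be improved.

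**Keywords** Hermitian and skew-Hermitian splitting · Modified Newton-HSS method · Monotone equations · Singular Jacobian matrices · Convergence analysis

## 1 Introduction

We study the iterative solution of the nonlinear system

$$F(x)=0,\tag{1}$$

where $F:\mathbb D\subset\mathbb R^n\to\mathbb R^n$ is continuously differentiable. The Hermitian and skew-Hermitian parts of $F'(x)$ are denoted by $H(x)$ and $S(x)$, and $F'(x)$ is called positive (semi)definite if $H(x)$ is. Complex systems are included by identifying $\mathbb C^n$ with $\mathbb R^{2n}$, which does not change the iterations below. Our interest is in positive semidefinite Jacobian matrices that may be singular at a solution $x_*$. They occur, for example, in convection-diffusion problems with periodic boundary conditions.

For large systems, the Newton equations are usually solved approximately by an inner iteration. Bai and Guo [1] used the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [2] for this purpose. Wu and Chen [3] introduced the modified Newton-HSS (MN-HSS) method, in which each Jacobian matrix serves for two corrections. Their local theorem [3, Theorem 3.1] assumes that $F'(x_*)$ is positive definite with $\|F'(x_*)^{-1}\|\le\gamma$, that $F'$ satisfies a center-Lipschitz condition with constant $L$, and that sufficiently many inner steps are taken. Its radius is less than $1/(3\gamma L)$.

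Later work has treated Hölder conditions [4], multi-step variants [5, 6] and generalized Lipschitz conditions [7], and has corrected the semilocal theory of the Newton-HSS method [8]. All these results need an invertible Jacobian matrix. For *linear* semidefinite systems, the convergence of HSS was characterized by Bai, Golub and Li [9] in the nonsingular case and by Bai [10] in the singular case. Singular *nonlinear* monotone systems have been treated by methods that regularize the Newton equation, combined with projection steps or analyzed under error bounds, see [11, 12]. We know of no convergence theorem for the unaltered MN-HSS method at a singular solution.

In this paper we prove such a theorem. Suppose that $F'$ is $L$-Lipschitz and positive semidefinite within distance $R$ of $x_*$, and that $F'(x_*)$ has no nonzero purely imaginary eigenvalue. Let each outer step contain at most $\ell$ HSS steps with parameter $\alpha$. We show that the iterates converge to a solution whenever

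$$\|x_0-x_*\|<c\min\Big\{R,\frac{\alpha}{\ell\,\Gamma L}\Big\},\qquad \Gamma:=\sup_{t\in\mathbb R\setminus\{0\}}|t|\,\big\|(\mathrm itI-F'(x_*))^{-1}\big\|.\tag{2}$$

Here $c>0$ depends only on an upper bound for $\|F'(x_*)\|/\alpha$. The number $\Gamma$ is finite, and it equals one for every Hermitian $F'(x_*)$, even the zero matrix. Thus the radius does not involve $\gamma$, and one HSS step per correction is enough.

Two of our hypotheses are stronger than those of [3, Theorem 3.1]: the Lipschitz condition is imposed between any two points, and the numbers of inner steps are bounded. We show that the theorem is false without either of them.

Section 2 describes the method, and Section 3 proves the local convergence theorem. Section 4 gives a linear rate under an additional error bound, and Section 5 treats arbitrary starting points. Section 6 contains an application and the examples on sharpness. Section 7 concludes the paper.

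## 2 The modified Newton-HSS method

We use the Euclidean inner product and norm, and the induced matrix norm. For $\alpha>0$ and positive semidefinite $H(x)$, put

$$G(\alpha;x)=2\alpha(\alpha I+S(x))^{-1}(\alpha I+H(x))^{-1},\qquad T(\alpha;x)=I-G(\alpha;x)F'(x).$$

One HSS step for $F'(x)d=-f$ replaces $d$ by $d-G(\alpha;x)(f+F'(x)d)$. Given positive integers $l_k,m_k$, and starting each inner iteration from zero, we obtain the MN-HSS method

$$\begin{cases}y_k=x_k-\sum_{i=0}^{l_k-1}T(\alpha;x_k)^iG(\alpha;x_k)F(x_k),\\[2pt] x_{k+1}=y_k-\sum_{i=0}^{m_k-1}T(\alpha;x_k)^iG(\alpha;x_k)F(y_k),\qquad k=0,1,2,\dots\end{cases}\tag{3}$$

This is the iteration analyzed in [3, Theorem 3.1]. The numbers $l_k,m_k$ are prescribed, and no residual test is imposed. Formula (3) makes sense also when $F'(x_k)$ is singular.

It is convenient to number all HSS steps consecutively. Let $j_0=0$ and $j_{k+1}=j_k+l_k+m_k$. For $j_k\le j<j_{k+1}$, put

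$$A_j=F'(x_k),\qquad H_j=H(x_k),\qquad S_j=S(x_k),$$

and let $u_j=x_k$ if $j<j_k+l_k$, and $u_j=y_k$ otherwise. Starting from $z_0=x_0$, define

$$f_j=F(u_j)+A_j(z_j-u_j),\qquad z_{j+1}=z_j-G(\alpha;x_k)f_j.\tag{4}$$

Then $z_{j_k}=x_k$ and $z_{j_k+l_k}=y_k$. Note that $A_j$, $f_j$ and $z_{j+1}$ require values of $F$ and $F'$ only at points among $z_0,\dots,z_j$.

## 3 Local convergence theorem of the modified Newton-HSS method

Let $F(x_*)=0$, and let the open ball $\mathbb N(x_*,R)$, $0<R\le\infty$, be contained in $\mathbb D$.

**Assumption 3.1** *The following conditions hold for all $x,y\in\mathbb N(x_*,R)$.*

(A1) *(THE BOUNDED CONDITION)* $\max\{\|H(x_*)\|,\|S(x_*)\|\}\le\beta$.

(A2) *(THE LIPSCHITZ CONDITION)* $\|F'(x)-F'(y)\|\le L\|x-y\|$, *where* $L>0$.

(A3) *(THE SEMIDEFINITE CONDITION) $H(x)$ is positive semidefinite.*

(A4) *(THE SPECTRAL CONDITION) $F'(x_*)$ has no nonzero purely imaginary eigenvalue.*

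Condition (A1) only names a constant. Condition (A3) says that $F$ is monotone on the ball, that is, $\langle F(x)-F(y),x-y\rangle\ge0$.

**Lemma 3.1** *Let $A$ have positive semidefinite Hermitian part $H$ and skew-Hermitian part $S$. If $Av=\mathrm itv$ with $v\in\mathbb C^n$ and $t\in\mathbb R$, then $Hv=0$. Both $H$ and $S$ vanish on $\ker A$ and leave $(\ker A)^\perp$ invariant.*

*If $A$ has no nonzero purely imaginary eigenvalue, then all eigenvalues of its restriction $A_1$ to $(\ker A)^\perp$ have positive real parts, and*

$$1\le\sup_{t\in\mathbb R\setminus\{0\}}|t|\,\|(\mathrm itI-A)^{-1}\|<\infty.$$

*Proof* From $v^*Hv=\operatorname{Re}v^*Av=0$ we get $Hv=0$. For $t=0$ this also gives $Sv=0$, and the invariance follows. Thus $A=0\oplus A_1$, where $A_1$ is nonsingular and its eigenvalues have nonnegative real parts. Under the last hypothesis these real parts are positive. Then $t\mapsto t(\mathrm itI-A)^{-1}$ extends continuously to $t=0$, and its norm tends to one as $|t|\to\infty$. □

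Hence the number $\Gamma$ in (2) satisfies $1\le\Gamma<\infty$. Moreover, (A4) holds whenever $\ker H(x_*)\subset\ker S(x_*)$, in particular in the positive definite case. If $|v^*S(x_*)v|\le\sigma\,v^*H(x_*)v$ for all $v\in\mathbb C^n$, then the numerical range of $F'(x_*)$ has distance at least $|t|/\sqrt{1+\sigma^2}$ from $\mathrm it$, so $\Gamma\le\sqrt{1+\sigma^2}$.

Replacing $F$ by $x\mapsto(L/\alpha^2)F(x_*+\alpha x/L)$ rescales the iterates and preserves $\Gamma$ and $\beta/\alpha$. In the next three lemmas we therefore suppose that Assumption 3.1 holds with

$$\alpha=L=1,\qquad x_*=0.\tag{5}$$

Put $M=1+2\beta$. The letter $C$ denotes positive constants that depend only on $M$ and may change from line to line. Fix $0<r\le1$ with $r<R$, and write

$$\mathbb B=\{x:\|x\|\le r\},\qquad A_*=F'(0),\qquad H_*=H(0),\qquad P=H_*+rI.$$

On $\mathbb B$ we have $\|F'(x)\|\le M$ and $0\preceq H(x)\preceq P$.

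**Lemma 3.2** *For $x\in\mathbb B$,*

$$\|P^{-1/2}(F(x)+A_*^Tx)\|^2\le5\langle F(x),x\rangle.\tag{6}$$

*If also $z\in\mathbb B$, $F(z)=0$ and $0<\tau\le1$, then*

$$\|H(x)(x-z)\|\le\big(M\langle F(x),x-z\rangle/\tau\big)^{1/2}+4\tau r^2.\tag{7}$$

*Proof* Put $u=F(x)+A_*^Tx$. For $y\in\mathbb B$ we have $\|F(y)-A_*y\|\le\|y\|^2/2$ and $\|x-y\|\le2r$. Hence

$$0\le\langle F(x)-F(y),x-y\rangle\le\langle F(x),x\rangle-\langle u,y\rangle+\langle Py,y\rangle.$$

Since $u=2H_*x+(F(x)-A_*x)$, we have $\|P^{-1}u\|\le5r/2$. We may thus take $y=P^{-1}u/3$. This gives $\frac29\langle P^{-1}u,u\rangle\le\langle F(x),x\rangle$ and proves (6).

With $e=x-z$,

$$\langle F(x),e\rangle=\int_0^1\langle H(z+te)e,e\rangle\,dt\ge\frac1M\int_{1-\tau}^1\|H(z+te)e\|^2dt.$$

So $\|H(z+te)e\|^2\le M\langle F(x),e\rangle/\tau$ for some $t\in[1-\tau,1]$. For this $t$, we have $\|H(x)e-H(z+te)e\|\le\tau\|e\|^2\le4\tau r^2$. □

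For step $j$ of (4), where $j_k\le j<j_{k+1}$, define

$$\Delta_j=z_{j+1}-z_j,\qquad p_j=\tfrac12(z_j+z_{j+1}),\qquad s_j=\operatorname{diam}\{z_i:j_k\le i\le j+1\},$$

$$\hat f_j=f_j+A_j\Delta_j,\qquad\bar f_j=\tfrac12(f_j+\hat f_j),$$

$$g_j=(I+H_j)^{-1}f_j,\qquad q_j=(I-S_j)(I+S_j)^{-1}g_j,\qquad b_j=\big(\langle H_jg_j,g_j\rangle+\langle H_jq_j,q_j\rangle\big)^{1/2}.$$

As in [2], the Cayley transform of $S_j$ is orthogonal, so $\|q_j\|=\|g_j\|$. From $(I+S_j)\Delta_j=-2g_j$ we obtain successively

$$\Delta_j=-(g_j+q_j),\quad S_j\Delta_j=q_j-g_j,\quad\hat f_j=(I-H_j)q_j,\quad\Delta_j=-2\bar f_j-H_jS_j\Delta_j.\tag{8}$$

If $z_0,\dots,z_{j+1}\in\mathbb B$, it follows that

$$\|\Delta_j\|\le2\|f_j\|,\qquad b_j+\|\hat f_j\|\le C\|f_j\|,\qquad\|f_j\|\le Cs_j,\qquad s_j\le2r.\tag{9}$$

The convex hull of $z_{j_k},\dots,z_{j+1}$ has diameter $s_j$ and contains $x_k$ and $u_j$. For $y$ in this hull, (A2) gives $\|F'(y)-A_j\|\le s_j$ and $\|F(y)-F(u_j)-A_j(y-u_j)\|\le s_j^2$. Also, $f_{j+1}$ equals $\hat f_j$ or $F(z_{j+1})$, and $H_{j+1}$ equals $H_j$ or $H(z_{j+1})$. Therefore

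$$\|F(p_j)-\bar f_j\|\le s_j^2,\quad\|f_{j+1}-\hat f_j\|\le s_j^2,\quad\|H(p_j)-H_j\|\le s_j,\quad\|H_{j+1}-H_j\|\le s_j.\tag{10}$$

At a singular solution, $T(\alpha;x_*)$ has the eigenvalue one and is not a contraction in any norm. The following lemma replaces the usual contraction estimate.

**Lemma 3.3** *Suppose that $z_0,\dots,z_J\in\mathbb B$. Let $z\in\mathbb B$ be a zero of $F$, and put $\delta_j=\langle F(p_j),p_j-z\rangle\ge0$. There are numbers $V_j$, not depending on $J$, such that*

$$\|z_j-z\|^2+r\|f_j\|\le V_j\le\|z_j-z\|^2+Cr\|f_j\|,\qquad0\le j\le J,\tag{11}$$

$$V_{j+1}\le V_j-\delta_j-b_j^2+Crs_j^2,\qquad0\le j<J.\tag{12}$$

*Proof* We first estimate the residual, in a variant of the weighted norm $\|(I+H)^{-1}f\|$ known from the linear theory (cf. [13]). Let $\kappa=2/(1+M)^2$. For $0\preceq H\preceq MI$, put

$$\Psi(H)=(I+H)^{-1}(I+\kappa H)(I+H)^{-1},\qquad|f|_H=\langle\Psi(H)f,f\rangle^{1/2}.$$

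Then $\|f\|/(1+M)\le|f|_H\le\|f\|$. Since $\|\Psi(H)-\Psi(H')\|\le C\|H-H'\|$, we also have $\big||f|_H-|f|_{H'}\big|\le C\|H-H'\|\,\|f\|$.

Let $w_j=|f_j|_{H_j}$, so that $w_j^2=\|g_j\|^2+\kappa\langle H_jg_j,g_j\rangle$. For $0\le\lambda\le M$,

$$(1+\kappa\lambda)\Big(\frac{1-\lambda}{1+\lambda}\Big)^2\le1-\frac{4\lambda}{(1+M)^2}+\kappa\lambda=1-\kappa\lambda.$$

Hence (8) gives $|\hat f_j|_{H_j}^2\le\|q_j\|^2-\kappa\langle H_jq_j,q_j\rangle=w_j^2-\kappa b_j^2$. Taking square roots and using (9) and (10), we get

$$w_{j+1}\le w_j-\frac\kappa2\,\frac{b_j^2}{w_j}+Cs_j^2.\tag{13}$$

If $w_j=0$, then $b_j=0$, and the quotient is read as zero.

Next we estimate the error. Put $e_j=z_j-z$, $\bar e_j=p_j-z$ and

$$U_j=\|e_j\|^2+2\langle H_je_j,f_j\rangle,\qquad\hat U_j=\|e_{j+1}\|^2+2\langle H_je_{j+1},\hat f_j\rangle.$$

Omitting the index $j$ and using (8), we find

$$\begin{aligned}\hat U-U&=2\langle\bar e,\Delta\rangle+2\langle H\bar e,A\Delta\rangle+2\langle H\Delta,\bar f\rangle\\&=-4\langle\bar f,\bar e\rangle+2\langle H\bar e,H\Delta\rangle+2\langle H\Delta,\bar f\rangle\\&=-4\langle\bar f,\bar e\rangle+2\langle H\bar e,H\Delta\rangle-\langle H\Delta,\Delta\rangle+\|Hq\|^2-\|Hg\|^2.\end{aligned}$$

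Here $\|H\Delta\|^2\le2Mb^2$ and $\|Hq\|^2\le Mb^2$. By (9) and (10), each of the following replacements causes an error of at most $Crs_j^2$: $\hat U_j$ by $U_{j+1}$, $\bar f_j$ by $F(p_j)$, and $H_j\bar e_j$ by $H(p_j)\bar e_j$. Thus

$$U_{j+1}\le U_j-4\delta_j+Cb_j\|H(p_j)\bar e_j\|+Mb_j^2+Crs_j^2.$$

By (9), $w_j\le C_1r$ for a constant $C_1=C_1(M)$. In particular, $b_j^2\le C_1rb_j^2/w_j$. If $w_j>0$, we apply (7) with $\tau=w_j/(C_1r)$ and obtain

$$Cb_j\|H(p_j)\bar e_j\|\le Cb_j(r\delta_j/w_j)^{1/2}+Crb_jw_j\le3\delta_j+Cr\frac{b_j^2}{w_j}+Crs_j^2.$$

The resulting bound is trivial if $w_j=0$. Consequently,

$$U_{j+1}\le U_j-\delta_j+C_2r\frac{b_j^2}{w_j}+Crs_j^2\tag{14}$$

with $C_2=C_2(M)$.

Finally, set $V_j=U_j+Krw_j$, where

$$K=\max\{2(C_1+C_2)/\kappa,\ (1+M)(4M+1)\}.$$

Then (13) and (14) give (12), and $|2\langle H_je_j,f_j\rangle|\le4Mr\|f_j\|$ gives (11). □

It remains to bound the sum of the errors $s_j^2$. Inequality (6) suggests comparing the iteration with a linear recursion governed by the *transpose* of $A_*$. The use of Parseval's identity in the next proof follows de Simon's argument for maximal regularity [14]; see [15] for time discretizations.

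**Lemma 3.4** *Suppose that $l_k+m_k\le\ell$ for all $k$, that $r\ell\Gamma\le1$, and that $z_0,\dots,z_J\in\mathbb B$. Define $\xi_j$ for $0\le j<J$ by*

$$z_{j+1}-z_j-A_*^T(z_j+z_{j+1})=P^{1/2}\xi_j.\tag{15}$$

*Then*

$$\sum_{j=0}^{J-1}s_j^2\le C\ell\Gamma\Big(\|z_J\|^2+\sum_{j=0}^{J-1}\|\xi_j\|^2\Big).$$

*Proof* For this proof only, extend $z_0,\dots,z_J$ to all integer indices by

$$z_{j+1}=(I+A_*)^{-1}(I-A_*)z_j\quad(j\ge J),\qquad z_j=(I+A_*^T)^{-1}(I-A_*^T)z_{j+1}\quad(j<0).$$

Define $\Delta_j=z_{j+1}-z_j$, and define $\xi_j$ by (15), for all $j\in\mathbb Z$. By Lemma 3.1, both matrices used in the extension are the identity on $\ker A_*$ and have spectral radius less than one on its orthogonal complement. So $\Delta_j$ decays geometrically as $|j|\to\infty$.

For $j<0$ we have $\xi_j=0$. For $j\ge J$ we have $P^{1/2}\xi_j=-2H_*(z_j+z_{j+1})$, whence

$$\|\xi_j\|^2\le4\langle H_*(z_j+z_{j+1}),z_j+z_{j+1}\rangle=4(\|z_j\|^2-\|z_{j+1}\|^2).$$

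Therefore

$$X:=\sum_{j\in\mathbb Z}\|\xi_j\|^2\le4\|z_J\|^2+\sum_{j=0}^{J-1}\|\xi_j\|^2.$$

For a square summable sequence, write $\tilde a(\zeta)=\sum_ja_j\zeta^{-j}$, $|\zeta|=1$. Subtracting consecutive equations (15) gives

$$D(\zeta)\tilde\Delta=(\zeta-1)P^{1/2}\tilde\xi,\qquad D(\zeta)=(\zeta-1)I-(\zeta+1)A_*^T.$$

We claim that, for $\zeta\ne\pm1$,

$$\|D^{-1}P^{1/2}\|^2=\|D^{-1}PD^{-*}\|\le\frac{C\Gamma}{|\zeta-1|}+\frac{r\Gamma^2}{|\zeta-1|^2}.\tag{16}$$

Write $(\zeta-1)/(\zeta+1)=\mathrm it$ with $t$ real, and let $Y=(\mathrm itI-A_*^T)^{-1}$. Then $D^{-1}=Y/(\zeta+1)$, so $\|D^{-1}\|\le\Gamma/|\zeta-1|$. This accounts for the term $rI$ in $P$. For the term $H_*$ there are two cases.

- If $|t|\le2M$, then $|\zeta+1|\ge1/C$. From $Y^{-1}+Y^{-*}=-2H_*$ we get $YH_*Y^*=-(Y+Y^*)/2$. Thus $\|D^{-1}H_*D^{-*}\|\le\Gamma/(|\zeta+1|\,|\zeta-1|)\le C\Gamma/|\zeta-1|$.
- If $|t|>2M$, then $\|Y\|\le2/|t|$ and $|\zeta-1|\ge1$. Thus $\|D^{-1}H_*D^{-*}\|\le4M/|\zeta-1|$.

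Since $\Gamma\ge1$, this proves (16).

Put $\lambda=1-1/\ell$. On the unit circle, $|\zeta-\lambda|\ge1/\ell$ and $|\zeta-1|\le2|\zeta-\lambda|$. Define real square summable sequences $v_j,\eta_j$ by

$$\tilde v=\frac{\tilde\Delta}{\zeta-\lambda},\qquad\tilde\eta=\frac{\zeta-1}{\zeta-\lambda}\,\tilde\xi.$$

They satisfy

$$\Delta_j=v_{j+1}-v_j+v_j/\ell,\qquad v_{j+1}-v_j=A_*^T(v_j+v_{j+1})+P^{1/2}\eta_j.\tag{17}$$

By (16) and $r\ell\Gamma\le1$,

$$\|\tilde v\|^2\le\frac{C\Gamma|\zeta-1|+r\Gamma^2}{|\zeta-\lambda|^2}\|\tilde\xi\|^2\le(2C\ell\Gamma+r\ell^2\Gamma^2)\|\tilde\xi\|^2\le C\ell\Gamma\|\tilde\xi\|^2.$$

Parseval's identity now yields $\sum\|v_j\|^2\le C\ell\Gamma X$ and $\sum\|\eta_j\|^2\le4X$.

Let $t_j=\|v_{j+1}\|^2-\|v_j\|^2$ and $h_j=v_j+v_{j+1}$. The second equation in (17) gives

$$t_j=\langle H_*h_j,h_j\rangle+\langle\eta_j,P^{1/2}h_j\rangle\ge-r\|h_j\|^2-\tfrac14\|\eta_j\|^2.$$

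The series $\sum_{j\in\mathbb Z}t_j$ converges absolutely and has sum zero. Hence $\sum|t_j|$ is twice the sum of the negative parts, and

$$\sum|t_j|\le8r\sum\|v_j\|^2+2X\le CX.$$

By the first equation in (17), for $a<b\le a+\ell$,

$$\|z_b-z_a\|=\Big\|v_b-v_a+\frac1\ell\sum_{i=a}^{b-1}v_i\Big\|\le3\max_{a\le i\le b}\|v_i\|.$$

The indices in the definition of $s_j$ lie between $j+1-\ell$ and $j+1$. Therefore

$$s_j^2\le9\max_{j+1-\ell\le i\le j+1}\|v_i\|^2\le9\Big(\|v_{j+1}\|^2+\sum_{i=j+1-\ell}^{j}|t_i|\Big).$$

Summation over $0\le j<J$ gives $\sum s_j^2\le C\ell\Gamma X+C\ell X\le C\ell\Gamma X$. □

We now state the main result, without the normalization (5).

**Theorem 3.1** *Let Assumption 3.1 hold, let $\alpha>0$, and let $\ell\ge2$ be an integer. There are constants $c,C>0$, depending only on $\beta/\alpha$, with the following property. For any positive integers $l_k,m_k$ with $l_k+m_k\le\ell$, and any $x_0$ with*

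$$\|x_0-x_*\|<c\min\Big\{R,\frac{\alpha}{\ell\,\Gamma L}\Big\},$$

*the MN-HSS iteration (3) is well defined, and $\{x_k\}$ and $\{y_k\}$ converge to a solution $\bar x\in\mathbb N(x_*,R)$ of (1). Moreover,*

$$\sup_k\|x_k-x_*\|\le C\|x_0-x_*\|,\qquad\sum_{k=0}^\infty(l_k+m_k)\|F(x_k)\|^2\le C\ell\,\Gamma\alpha^2\|x_0-x_*\|^2,\tag{18}$$

*and $\min_{i\le k}\|F(x_i)\|=o(k^{-1/2})$. The difference $\bar x-x_*$ lies in $\ker F'(x_*)$. In particular, $\bar x=x_*$ if $F'(x_*)$ is nonsingular.*

*Proof* We may assume (5) and $x_0\ne0$. Consider any $0<r<R$ with $r\ell\Gamma\le c_1$, where $c_1=c_1(M)\le1$ is chosen below. Suppose that $z_0,\dots,z_J\in\mathbb B$, and put $E=\sum_{j<J}s_j^2$. Summing (12) with $z=0$ gives

$$V_J+\sum_{j<J}(\delta_j+b_j^2)\le V_0+CrE.\tag{19}$$

By (8), the vectors in (15) satisfy

$$P^{1/2}\xi_j=-2\big(F(p_j)+A_*^Tp_j\big)+2\big(F(p_j)-\bar f_j\big)-H_j(q_j-g_j).$$

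We estimate the first term by (6) and the second by (10). For the third, $H_j\preceq P$ gives $\|P^{-1/2}H_j^{1/2}\|\le1$. Since $s_j\le2r$,

$$\|\xi_j\|^2\le3\big(20\delta_j+4s_j^4/r+2b_j^2\big)\le C(\delta_j+b_j^2+rs_j^2).$$

Lemma 3.4, inequality (19) and $\|z_J\|^2\le V_J$ now give

$$E\le C_3\ell\Gamma(V_0+rE)$$

with $C_3=C_3(M)\ge1$. Choose $c_1=1/(2C_3)$. Then $E\le2C_3\ell\Gamma V_0$, so $rE\le V_0$, and (19) gives $V_J\le CV_0$. By (11) and $\|F(x_0)\|\le M\|x_0\|$, we have $V_0\le Cr\|x_0\|$. Thus

$$\|z_J\|^2+r\|f_J\|\le C_4r\|x_0\|,\qquad E\le C\ell\Gamma r\|x_0\|,\tag{20}$$

where $C_4=C_4(M)\ge1$ does not depend on $r$ or $J$.

Take $c=c_1/(4C_4)$ and $r=4C_4\|x_0\|$. The hypothesis on $x_0$ makes this $r$ admissible, and $z_0\in\mathbb B$. If $z_0,\dots,z_J\in\mathbb B$, then (20) gives $\|z_J\|\le r/2$ and $\|z_{J+1}-z_J\|\le2\|f_J\|\le r/2$. By induction, all $z_j$ are defined and lie in $\mathbb B$, and

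$$\sum_{j=0}^\infty s_j^2\le C\ell\Gamma\|x_0\|^2.$$

For $j_k\le j<j_{k+1}$ we have $\|F(x_k)\|=\|f_{j_k}\|\le Cs_{j_k}\le Cs_j$. This proves (18), and hence

$$\frac k2\min_{i\le k}\|F(x_i)\|^2\le\sum_{i\ge k/2}\|F(x_i)\|^2\to0.$$

Let $\bar x\in\mathbb B$ be a limit point of $\{x_k\}$. Then $F(\bar x)=0$, and we finish by the standard quasi-Fejér argument. Apply Lemma 3.3 with $z=\bar x$. The numbers $V_j$ are nonnegative and $V_{j+1}\le V_j+Crs_j^2$, so they converge. Since $f_j\to0$, (11) shows that $\|z_j-\bar x\|$ converges. It tends to zero along a subsequence, so $z_j\to\bar x$.

Finally, (6) gives $A_*^T\bar x=0$, and $\ker A_*^T=\ker A_*$ by Lemma 3.1. □

*Remark 3.1* The proof uses only that each Jacobian matrix serves for at most $\ell$ HSS steps and that the residual is either updated linearly or evaluated anew. So Theorem 3.1 also holds for the Newton-HSS method [1] and the multi-step method [5], with $l_k+m_k$ replaced by the total number of HSS steps in outer step $k$.

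## 4 Convergence rate of the modified Newton-HSS method

Under an error bound the convergence is linear. At nonsingular solutions, rates in terms of the spectral radius are classical for Newton-iterative methods, see [16, §10.3] and [1]. The next theorem also covers non-isolated solutions.

**Theorem 4.1** *In the setting of Theorem 3.1, let $\mathbb X$ be the solution set of (1). Suppose that $F'(\bar x)$ has no nonzero purely imaginary eigenvalue and that, for some $\gamma$, $\operatorname{dist}(x,\mathbb X)\le\gamma\|F(x)\|$ for all $x$ near $\bar x$. Let $\vartheta$ be the largest modulus of an eigenvalue of $T(\alpha;\bar x)$ other than one, with $\vartheta=0$ if there is none. Then $\vartheta<1$ and*

$$\limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}\le\vartheta^{\nu},\qquad\nu=\liminf_{k\to\infty}\frac1k\sum_{i<k}(l_i+m_i).$$

*Proof* Write $A=F'(\bar x)=H+S$ and $W=(\ker A)^\perp=\operatorname{range}A$. Put

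$$Q=(\alpha I-S)(\alpha I+S)^{-1},\qquad Z=(\alpha I-H)(\alpha I+H)^{-1},\qquad T_0=I-AG(\alpha;\bar x).$$

The matrix $T_0=(\alpha I+H)ZQ(\alpha I+H)^{-1}$ is similar to $T(\alpha;\bar x)$. It is the identity on $\ker A$ and leaves $W$ invariant.

Suppose that $ZQg=\lambda g$, where $|\lambda|\ge1$ and $g\ne0$ belongs to the complexification of $W$. Then $\|ZQg\|\ge\|Qg\|$, which forces $HQg=0$. Hence $Qg=\lambda g$ and $Hg=0$. So $g$ is an eigenvector of $S$, and thus of $A$, with an eigenvalue on the imaginary axis. This contradicts Lemma 3.1. Therefore $T_0|_W$ has spectral radius $\vartheta<1$, in agreement with the linear theory [9, 10].

For large $k$, let $x_k'$ be a solution nearest to $x_k$. The error bound gives $F(x_k)=A(x_k-x_k')+o(\|F(x_k)\|)$. So the orthogonal projection $\phi_k$ of $F(x_k)$ onto $W$ satisfies $F(x_k)=\phi_k+o(\|F(x_k)\|)$. Since $l_k,m_k$ are bounded, linearizing the two steps in (3) gives

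$$F(x_{k+1})=T_0^{\,l_k+m_k}F(x_k)+o(\|F(x_k)\|).$$

Let $0<\epsilon<(1-\vartheta)/2$, and choose a norm $|\cdot|$ on $W$ in which $T_0|_W$ has norm at most $\vartheta+\epsilon$. Then $|\phi_{k+1}|\le(\vartheta+2\epsilon)^{l_k+m_k}|\phi_k|$ for large $k$. Letting $\epsilon\to0$, we get $\limsup\|F(x_k)\|^{1/k}\le\vartheta^\nu$. The assertion follows by summing $\|x_{i+1}-x_i\|=O(\|F(x_i)\|)$ over $i\ge k$. □

If $F'(x_*)$ is nonsingular, both extra hypotheses hold automatically, and the bound is $\rho(T(\alpha;x_*))^\nu$. The bound in [3, Theorem 3.1] is at least $\|T(\alpha;x_*)\|^{2u}$, where $u=\min\{\liminf l_k,\liminf m_k\}\le\nu/2$, so it is never smaller.

## 5 Convergence of the modified Newton-HSS method from an arbitrary starting point

The global theorem in [3] adds a sufficient decrease test to the method, and it needs a limit point with invertible Jacobian matrix to conclude that the iterates converge. Our radius grows with $\alpha$, which gives a result for the undamped iteration. The required parameter depends on the distance to the solution.

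**Theorem 5.1** *Let $\mathbb D=\mathbb R^n$. Suppose that $F'$ is positive semidefinite everywhere and Lipschitz continuous on bounded sets, and that a solution $x_*$ satisfies (A4). Let $c_0$ be the absolute constant $c$ of Theorem 3.1 for $\beta/\alpha=1$. Given $d>0$, let $L>0$ be a Lipschitz constant of $F'$ on $\mathbb N(x_*,d/c_0)$. If $l_k+m_k\le\ell$ and*

$$\alpha\ge\max\{\|H(x_*)\|,\ \|S(x_*)\|,\ \ell\,\Gamma Ld/c_0\},$$

*then (3) converges to a solution of (1) for every $x_0\in\mathbb N(x_*,d)$.*

*Proof* Apply Theorem 3.1 with $\beta=\alpha$ and $R=d/c_0$. □

## 6 Examples

We first give a problem outside the earlier theory and then examine the sharpness of Theorem 3.1. Throughout, $x_*=0$.

*Example 1* Discretize $-\Delta u+q\cdot\nabla u+u^3=0$ on the unit square by centered differences with stepsize $h$, where $q$ is constant and the boundary conditions are periodic. This gives

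$$F(x)=Ax+h^2(x_1^3,\dots,x_n^3)^T.$$

The Hermitian part of $A$ is positive semidefinite. Its kernel consists of the constant vectors, which the skew-Hermitian part also annihilates. So Assumption 3.1 holds on every bounded ball, and Theorems 3.1 and 5.1 apply. However, $F'(0)$ is singular. The error bound of Section 4 also fails, since zero is the only solution and $F(t\mathbf1)=h^2t^3\mathbf1$.

*Example 2* Conditions (A3), (A4) and the bound on the inner steps cannot be omitted.

(a) The function $F(x)=-x^3$ violates only (A3) on a bounded interval. If $0<x_k<\sqrt{\alpha/3}$, then $x_{k+1}\ge x_k+2x_k^3/\alpha$. So the iterates leave this interval, however small $x_0>0$ is.

(b) Let $A$ be *any* positive semidefinite matrix with $Av=\mathrm itv$, where $v\ne0$ and $t\ne0$ is real, and let $F(x)=Ax$. By Lemma 3.1, $H$ vanishes on the invariant plane spanned by $\operatorname{Re}v$ and $\operatorname{Im}v$. On this plane $T$ is the Cayley transform of $S$, which is orthogonal. Hence $\|F(x_k)\|=|t|\,\|x_0\|$ for all $k$ when $x_0$ lies in the plane.

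(c) Let $F(x)=\int_0^xt^4\sin^2(1/t)\,dt$ on $(-1,1)$. Assumption 3.1 holds. At $x_0=1/(j\pi)$ we have $F'(x_0)=0<F(x_0)$. So $y_0=x_0-2l_0F(x_0)/\alpha$ lies outside the domain when $l_0$ is large. No positive radius works for all sequences of inner step numbers.

In the remaining examples $\alpha=1$, and we identify $\mathbb R^2$ with $\mathbb C$. We use the following standard cutoff. For $0<\epsilon<1$ there is a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\epsilon,\infty)$ and satisfies $|t\chi'(t)|\le\epsilon$. It is obtained by letting $\chi$ vary slowly as a function of $\ln t$. Given a point $a$ and a matrix $B$, put

$$\tilde F(x)=F(x)+\chi(|x-a|)(B-F'(a))(x-a).\tag{21}$$

Then $\tilde F(a)=F(a)$, $\tilde F'(a)=B$, and

$$\|\tilde F'(x)-(1-\chi)F'(a)-\chi B\|\le\|F'(x)-F'(a)\|+\epsilon\|B-F'(a)\|,\tag{22}$$

where $\chi=\chi(|x-a|)$.

*Example 3* For $\beta/\alpha=3$, every $\ell=2l\ge4$ and every $\Gamma\ge3$, the radius $\alpha/(\ell\Gamma L)$ is optimal up to an absolute factor. Put

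$$\sigma=\tan\frac\pi{2l}\le\frac2l,\quad\mu=\frac\sigma{\sqrt{\Gamma^2-1}},\quad B=\mu+\mathrm i\sigma,\quad\theta=\Big(\frac{1-\mu}{1+\mu}\Big)^l,\quad A=\frac{2B}{1+\theta}.$$

Then $|B|=\Gamma\mu\le3/l$ and $|A|\le3$. Also $\operatorname{Re}A\ge\mu$ and $|A-B|\le(1-\theta)|B|\le2l\mu|B|\le6\mu$. The supremum in (2) for the matrix $A$ is $|A|/\operatorname{Re}A=\Gamma$.

Apply (21) to $F(x)=Ax$ with $a=1$ and $\epsilon=1/12$. By (22), $\tilde F'$ is positive definite everywhere. It has the Lipschitz constant $L=C_0\mu$, where $C_0$ is absolute, and $\tilde F'(0)=A$.

At the point $1$, the HSS matrix is $\frac{1-\mu}{1+\mu}e^{-\mathrm i\pi/l}$, whose $l$th power is $-\theta$. A correction with $l$ inner steps therefore maps $z$ to $z-(1+\theta)B^{-1}\tilde F(z)$, which is $-z$ for $z=\pm1$. With $l_k=m_k=l$ and $x_0=1$, we obtain $y_k=-1$ and $x_k=1$ for all $k$. Thus the method fails, although

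$$\|x_0-x_*\|\,\ell\,\Gamma L/\alpha=2C_0l|B|\le6C_0.$$

*Example 4* Given positive numbers $\varepsilon_k\to0$, we construct $F$ satisfying Assumption 3.1 such that, for $l_k=m_k=1$ and every small $x_0\ne0$,

$$\limsup_{k\to\infty}\ \varepsilon_k^{-1}\sqrt k\,\min_{i\le k}|F(x_i)|=\infty.\tag{23}$$

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $[0,2]$ and $\psi=1$ on $[3,\infty)$. Let $\varphi(t)=Ke^{-1/(t-1)}$ for $t>1$ and $\varphi(t)=0$ otherwise. Define

$$\Phi(x)=\big(\varphi(t)/t+\mathrm i\psi(t)\big)x,\qquad t=|x|.$$

In the polar frame, the Hermitian part of $\Phi'$ is

$$\begin{pmatrix}\varphi'&t\psi'/2\\t\psi'/2&\varphi/t\end{pmatrix}.$$

Fix $K$ so large that this matrix is positive definite for all $t>1$. The map $\Phi$ vanishes on the unit disc, $\Phi'$ is bounded, and $\|\Phi''(x)\|=O(|x|^{-2})$.

Let $a_0=1$. For $j\ge1$, put $\rho_j=a_{j-1}/8$ and let $0<a_j\le\rho_j/3$, to be chosen later. Set

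$$F(x)=\sum_{j\ge0}a_j^2\,\Phi(x/a_j).\tag{24}$$

The differentiated series converges uniformly. The second derivatives of the partial sums are $O(\sum_{a_j<|x|}a_j^2/|x|^2)=O(1)$. Here and below, all implied constants are absolute. So $F'$ is Lipschitz continuous, $F'(0)=0$, and $F'(x)$ is positive definite for $x\ne0$.

For $|x|\le8\rho_j$, the terms of index less than $j$ vanish, so $F'(x)=O(a_j)$. For $\rho_j\le|x|\le8\rho_j$,

$$F(x)=\big(d(|x|)+\mathrm i\omega_j\big)x,\qquad\omega_j=\sum_{i\ge j}a_i\in[a_j,2a_j],\qquad0<|x|\,d(|x|)=O(a_j^2).\tag{25}$$

Also, $|F(x)|\ge a_j\rho_j$ whenever $|x|\ge\rho_j$.

For small $x_0\ne0$, Theorem 3.1 gives $x_k\to0$. Moreover, $|x_{k+1}|\ge|x_k|/2$, because $x_{k+1}-x_k=O(|x_k|^2)$. If $j$ is large and $\rho_j\le|x_k|\le4\rho_j$, then $G(1;x_k)=2I+O(a_j)$ and $F(y_k)=F(x_k)+O(a_j^2)$. Hence $x_{k+1}=(1-4\mathrm i\omega_j)x_k+O(a_j^2)$, and

$$|x_{k+1}|\ge|x_k|-C_0a_j^2$$

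with an absolute constant $C_0$.

Let $k_j$ be the first index with $|x_{k_j+1}|<\rho_j$. By then the modulus must have decreased from above $2\rho_j$ to below $\rho_j$ through steps of the kind just estimated. So $k_j\ge\rho_j/(C_0a_j^2)$, and

$$\sqrt{k_j}\,\min_{i\le k_j}|F(x_i)|\ge\rho_j^{3/2}/\sqrt{C_0}.$$

Choose the $a_j$ successively so small that $\varepsilon_k\le\rho_j^{3/2}/j$ for all $k\ge\rho_j/(C_0a_j^2)$. This proves (23).

*Example 5* Condition (A2) cannot be replaced by the center-Lipschitz condition $\|F'(x)-F'(x_*)\|\le L\|x-x_*\|$. We start from (24), with a different choice of the $a_j$.

On the circle $|x|=2\rho_j$, (25) gives $F(x)=(d_j+\mathrm i\omega_j)x$ with $0<d_j=O(a_j^2/\rho_j)$. Let $N\ge2$ be the least integer with $\omega_j\cot(\pi/N)\ge1$, and put

$$\zeta_j=\frac{2(d_j+\mathrm i\omega_j)}{1-e^{-2\pi\mathrm i/N}}=d_j+\omega_j\cot\frac\pi N+\mathrm i\Big(\omega_j-d_j\cot\frac\pi N\Big).$$

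Then $\operatorname{Re}\zeta_j>1$, and $\zeta_j\to1$ as $a_j\to0$ with $\rho_j$ fixed. Write $\zeta_j=(1+\mu_j)(1+\mathrm i\sigma_j)$ with $\mu_j>0$ and $\sigma_j$ real, and set $B_j=\mu_j+\mathrm i\sigma_j$. Choose the $a_j$ successively so small that $|B_j|\le\rho_j$.

Apply (21) with $B=B_j$ at each vertex $2\rho_je^{2\pi\mathrm im/N}$, $0\le m<N$, for every $j$, using disjoint and sufficiently small supports. By (22), the resulting map $\tilde F$ has a positive definite Jacobian matrix away from zero, and $\|\tilde F'(x)\|=O(|x|)$. So $\tilde F$ is continuously differentiable with $\tilde F'(0)=0$, and it satisfies (A1), (A3), (A4) and the center-Lipschitz condition.

At every vertex of the $j$th polygon, $G=2/\zeta_j$. For $l_k=m_k=1$, each correction therefore maps a vertex $z$ to the vertex

$$z-2\tilde F(z)/\zeta_j=e^{-2\pi\mathrm i/N}z.$$

Thus there are starting points arbitrarily close to $x_*$ whose iterates never approach a solution.

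## 7 Conclusions

For monotone systems with Lipschitz continuous Jacobian matrices, the modified Newton-HSS method with bounded numbers of inner steps converges locally near every solution at which the Jacobian matrix has no nonzero purely imaginary eigenvalue. This spectral condition is already necessary for linear systems, and no further nondegeneracy is needed in the nonlinear case. The rate $o(k^{-1/2})$ for the smallest residual is optimal, and so is the order $\alpha/(\ell\Gamma L)$ of the radius in the parameter range of Example 3. We have not optimized the dependence of the constants on $\beta/\alpha$. We also leave open whether the last residual $\|F(x_k)\|$ is always $o(k^{-1/2})$.
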